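# Exact Computing Times for Inverting the Logistic Map with Recurrent Sigmoidal Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A large recurrent neural network can perform any given number of iterations of the logistic map in two steps. We ask how long it takes to undo them. For networks of sigmoidal, linear, and product units, with unrestricted size and weights, we determine the exact time needed to compute the inverse near 0 of the $l$th iterate of $\lambda x(1-x)$. For all but countably many $\lambda$ it is $2l+1$, which four nodes achieve. The exceptions are classified by the orbit of the critical point, for both real and complex networks. Except at $\lambda=2$ and $\lambda=4$, no number of nodes gives a speed-up of more than $3/2$, and this factor is best possible. At $\lambda=4$, real networks need exactly $2l$ steps, whereas complex networks need at most five.

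## 1 Introduction

Lower bounds on the computing time of neural networks usually disappear when the networks are allowed to grow. Schmitt (2002) showed that a recurrent network of $k$ sigmoidal, linear, and product units needs time $\Omega(l^{1/4}/k)$ for the $l$th iterate of the logistic map $4x(1-x)$. Some dependence on $k$ is unavoidable, because this iterate is a polynomial and $2^l+1$ nodes compute it in two steps. Depth hierarchies for feedforward networks likewise trade depth against size (Telgarsky, 2016; Safran, 2026). Size-independent bounds are known in other models, such as ReLU networks with integer weights (Haase et al., 2023). Kung (1976) proved that parallel processors accelerate nonlinear rational recurrences by at most a constant factor. His argument rests on degrees, however, and a single product unit can have any degree.

We consider here the problem of running the logistic map backwards. The inverse of the $l$th iterate is a monotone function, given by $l$ nested square roots, so it has no oscillations to count. Nevertheless, we show that its computing time is almost never reduced by adding nodes. We find all parameters for which it can be reduced, and by how much. The results cover networks over the complex numbers, for which Schmitt (2002) left time lower bounds as an open problem.

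Several ideas are taken from earlier work. That exponentials and logarithms can be removed from computations of algebraic functions goes back to Liouville's theory (Ritt, 1948; Grigoriev et al., 1995; Khovanskii, 2014). We need a version that loses no step and keeps real computations real. Over the complex numbers, the least nesting depth of a radical expression is the derived length of a Galois group (Landau, 1992). The groups arising here were described by Bartholdi and Nekrashevych (2008) and Pink (2013). For generic parameters, these facts leave only the counting of steps to be done. Our main work concerns the remaining parameters. Derived series have been studied for individual groups acting on trees (Grigorchuk, 2000; Di Domenico et al., 2021), but we know of no previous formula for the derived lengths of the Galois groups of all iterated quadratic polynomials. Theorem 8 supplies one. For real networks we build on a denesting criterion of Borodin et al. (1985).

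## 2 Real and Complex Computation in Recurrent Neural Networks

We use the *general recurrent neural networks* of Schmitt (2002), with one input $x$ that stays fixed during the computation. The computation nodes $y_1,\dots,y_k$ start from constants and are updated simultaneously. A *linear unit* takes the new value
$$\ell=w_1y_1+\dots+w_ky_k+vx-\theta,$$
a *sigmoidal unit* takes the value $1/(1+e^{-\ell})$ for such an $\ell$, and a *product unit* takes the value $y_1^{w_1}\cdots y_k^{w_k}x^v$. Each node has its own weights. Weight 0 means that the connection is absent. We set $u^w=\exp(w\operatorname{Log}u)$ for $u\ne0$, and $0^w=0$ for $w>0$.

In a network *over* $\mathbb K\in\{\mathbb R,\mathbb C\}$, all weights lie in $\mathbb K$, and all values must be defined and lie in $\mathbb K$. The network *computes $g$ on an interval $I$ in time $t$* if, for each $x\in I$, some node takes the value $g(x)$ within $t$ steps.

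A layered feedforward circuit of depth $t$ yields a network with computing time $t$. We insert linear units that copy values from layer to layer, and initialize every node with its value on some fixed input $x^*\in I$. Each layer then always holds its values for $x^*$ or for $x$, so no undefined value occurs.

We make use of two known results. The first concerns the exponential function.

**Proposition 1.** (Ax, 1971) *Let $b_1,\dots,b_n$, $n\ge1$, be complex-valued analytic functions on an interval that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(b_1,\dots,b_n,e^{b_1},\dots,e^{b_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.*

The second concerns the polynomial $P(z)=z^2+c$ with $c\in\mathbb C$. Its *critical orbit* consists of the points $p_i=P^i(0)$, $i\ge1$. If the orbit is finite, let $r$ be its cardinality and define $s\in\{0,\dots,r-1\}$ by $p_{r+1}=p_{s+1}$. The orbit is *periodic* if $s=0$ and *strictly preperiodic* otherwise. It ends in a cycle of length $r-s$.

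Every automorphism of the infinite rooted binary tree has the form $(u,v)$ or $(u,v)\tau$. The *entries* $u,v$ act on the two subtrees, and $\tau$ exchanges the subtrees, so that $\tau(u,v)=(v,u)\tau$. Automorphisms of the second form are called *active*.

**Proposition 2.** (Pink, 2013, Theorems 0.3 and 1.10.2; see also Bartholdi and Nekrashevych, 2008) *The Galois group of $P^l(y)-z$ over $\mathbb C(z)$ is the group induced on level $l$ of the tree by the following group $G$. If the critical orbit is infinite, $G$ consists of all automorphisms. Otherwise $G=\langle a_1,\dots,a_r\rangle$, where*
$$a_1=(a_r,1)\tau\quad\text{if } s=0,\qquad\qquad a_1=\tau,\quad a_{s+1}=(a_s,a_r)\quad\text{if } s>0,$$
*and $a_i=(a_{i-1},1)$ for all other $i$.*

## 3 Computing Time for Networks of Arbitrary Size

Let $\lambda>0$, let $\phi(x)=\lambda x(1-x)$, and let $f_l$ be the $l$th iterate of $\phi$. We study the inverse $g_l$ of $f_l$ with $g_l(0)=0$. The substitution $z=\lambda(1/2-x)$ turns $\phi$ into $z^2+c$ with $c=\lambda/2-\lambda^2/4$, and turns $\phi^i(1/2)$ into $p_i$. Thus
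$$z_0=\lambda(1/2-x),\qquad z_{n+1}=\sqrt{z_n-c},\qquad g_l(x)=1/2-z_l/\lambda. \tag{1}$$
This defines $g_l$ near 0, and on all of $[0,\lambda/4]$ if $\lambda\ge2$.

**Lemma 3.** *For every $\lambda$ there is a real network with four nodes that computes each $g_l$ in time $2l+1$.*

*Proof.* Use the updates
$$y_1\leftarrow x,\qquad y_2\leftarrow y_3-c-\lambda(x-y_1),\qquad y_3\leftarrow y_2^{1/2},\qquad y_4\leftarrow 1/2-y_3/\lambda,$$
with initial values $0,\ \lambda^2/4,\ \lambda/2,\ 0$. Node $y_3$ holds $z_n$ at step $2n$ for $n\ge1$, and $\lambda/2$ at odd steps. □

Let $T_{\mathbb K}(\lambda,l)$ be the least time in which some network over $\mathbb K$ computes $g_l$ on some interval $(0,\varepsilon)$. The size, the weights, and $\varepsilon$ may depend on $\lambda$ and $l$ in any way.

**Theorem 4.** *For all $\lambda>0$ and $l\ge2$, the computing times are as follows.*

| Critical orbit | $T_{\mathbb R}(\lambda,l)$ | $T_{\mathbb C}(\lambda,l)$ |
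|---|---|---|
| infinite | $2l+1$ | $2l+1$ |
| periodic, $r\ge2$ | $2l+1$ | $2l+1-2\lfloor l/(r+1)\rfloor$ |
| strictly preperiodic, ending in a cycle of length at least 2 | $2l+1$ | $2l+1-2\lfloor (l-1)/r\rfloor$ |
| strictly preperiodic, ending in a fixed point, $r\ge3$ | $2l+1-2\lfloor (l-1)/r\rfloor$ | $2l+1-2\lfloor (l-1)/r\rfloor$ |
| $(s,r)=(0,1)$, that is, $\lambda=2$ | $3$ | $3$ |
| $(s,r)=(1,2)$, that is, $\lambda=4$ | $2l$ | at most $5$ |

The idea of the proof is to assign to each time $t$ a field $F_t$ that must contain $g_l$ if $g_l$ is computed in time $t$. Sections 4 and 5 then decide membership in these fields.

Fix $x_0\ge0$. Let $\mathcal A_{\mathbb K}$ be the field of germs of $\mathbb K$-valued algebraic functions on intervals $(x_0,x_0+\varepsilon)$. Then $\mathcal A_{\mathbb C}$ is an algebraic closure of $\mathbb C(x)$, and $\mathcal A_{\mathbb R}$ is the ordered subfield fixed by complex conjugation. For a subfield $K\subseteq\mathcal A_{\mathbb K}$ put
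$$\operatorname{rad}K=\{u\in\mathcal A_{\mathbb K}: u^n\in K\text{ for some }n\ge1\}.$$
Let $K^+$ be the field generated by $\operatorname{rad}K$. It consists of the finite sums of elements of $\operatorname{rad}K$, since these form a ring that is algebraic over $K$. Define
$$F_1=\mathbb K(x),\qquad F_2=\mathbb K(x^{1/n}:n\ge1),\qquad F_{t+2}=F_t^+ .$$
These fields form an increasing chain.

**Lemma 5.** *Suppose a network over $\mathbb K$ computes $g_l$ in time $t$ on an open interval $I$ of positive numbers. Then $g_l\in F_t$ at some $x_0\in I$.*

*Proof.* We isolate the transcendental parts of the computation and show that they can be replaced by constants.

List $u_0=x$ and then the node values $u_1,\dots,u_m$ of steps $1,\dots,t$ in temporal order. Within each step, list the product units first. Shrinking $I$ repeatedly, we may assume that each $u_j$ is identically zero, or else is nowhere zero and has $\operatorname{Log}u_j$ analytic. Delete the zero values. By the identity theorem, one of the remaining values equals $g_l$ throughout $I$.

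Form a second list, consisting of the arguments $\ell_j$ of all sigmoidal units followed by the functions $\operatorname{Log}u_j$ in order. Select from it greedily a basis $B$ of its $\mathbb Q$-span modulo constants. Let $B_1$ consist of the members selected as some $\ell_j$ or as the logarithm of a product unit, and let $B_2=B\setminus B_1$. Let $\xi$ be the tuple of exponentials of the members of $B_1$.

By a *monomial* we mean a constant times a product of rational powers. The choice of $B$ gives the following rules.

- A linear value is an affine function of $x$ and the values of the preceding step.
- A sigmoidal value is $V/(1+V)$, where $V=e^{\ell_j}$ is a monomial in $\xi$.
- A product value is a monomial in $\xi$, in $x$, and in linear and sigmoidal values of earlier steps.

Hence all $u_j$, all $\ell_j$, and all $e^b$ with $b\in B$ are algebraic over $\mathbb C(x,\xi)$. The logarithm of a product unit is a $\mathbb C$-affine combination of earlier logarithms. By induction, every member of $B$ is therefore a $\mathbb C$-affine combination of the $\ell_j$ and the members of $B_2$. Proposition 1 yields
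$$|B_1|+|B_2|+1\le \operatorname{trdeg}\mathbb C(x,\xi)+|B_2|.$$
Thus $x$ and the components of $\xi$ are algebraically independent.

Choose $x_0\in I$. Write every power in the rules as $(u/u(x_0))^q$ with the principal branch, so that all constants lie in $\mathbb K$. Replace $\xi$ by a tuple $\zeta$ of independent variables. The rules now define algebraic functions of $(x,\zeta)$ that are analytic near $(x_0,\xi(x_0))$. Let $U$ be the one belonging to the output.

The difference $U(x,\zeta)-g_l(x)$ vanishes on the curve $\zeta=\xi(x)$. If it were not identically zero, it would satisfy a polynomial equation over $\mathbb C[x,\zeta]$ with nonzero constant term. That term would vanish on the curve, contradicting algebraic independence. We may therefore fix $\zeta=\xi(x_0)$ without changing the output.

All values now lie in $\mathcal A_{\mathbb K}$, and the sigmoidal ones are constant. By induction, the linear values of step $n$ lie in $F_n$ and the product values lie in $F_{n+1}\cap\operatorname{rad}F_n$. Indeed, a product value is a monomial in $x$ if $n=1$, and lies in $\operatorname{rad}F_{n-1}$ if $n\ge2$. In particular, $g_l\in\operatorname{rad}F_t$.

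Every conjugate of $g_l$ over $F_t$ thus has the form $\omega g_l$, with $\omega$ a root of unity, and satisfies $f_l(\omega g_l)=x=f_l(g_l)$. So $f_l(\omega y)=f_l(y)$ as polynomials. Since $f_l'(0)=\lambda^l\ne0$, we get $\omega=1$, and hence $g_l\in F_t$. □

## 4 Computing Time in the Complex Domain

Let $E$ be the splitting field of $f_l(y)-x$ over $\mathbb C(x)$, and let $d(l)$ be the derived length of its Galois group.

**Lemma 6.** *If $\lambda\ne4$, then $T_{\mathbb C}(\lambda,l)=2d(l)+1$.*

*Proof.* Write $d=d(l)$. By Kummer theory, $K^+$ is the maximal abelian extension of $K$ whenever $\mathbb C(x)\subseteq K$. Every $F_t$ is normal over $\mathbb C(x)$, so $g_l\in F_t$ is equivalent to $E\subseteq F_t$. In particular, $g_l\in F_{2d+1}$.

The critical values $\phi^i(1/2)$ of $f_l$ are nonzero: they lie in $(0,1)$ if $\lambda<4$, and outside $[0,1]$ if $\lambda>4$. Hence $E$ is unramified over $x=0$. The field $E\cap F_2$ has the form $\mathbb C(x^{1/n})$, so it equals $\mathbb C(x)$. Consequently $\operatorname{Gal}(EF_2/F_2)$ also has derived length $d$, and $g_l\notin F_{2d}$ at any $x_0$. Lemma 5 gives the lower bound.

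For the upper bound take $x_0=0$. An element of $\operatorname{rad}F_1$ is a monomial in affine functions of $x$, so the elements of $F_3$ are computed in three steps. An element of $F_{t+2}$ is a linear combination of principal roots of elements of $F_t$, which takes two further steps. □

To determine $d(l)$, let $G$ be as in Proposition 2, with a finite critical orbit. We write $[h,b]=hbh^{-1}b^{-1}$, and $H'$ for the commutator subgroup of $H$.

The entries of elements of $G$ lie in $G$. Conversely, every element of $G$ is the first entry of an inactive element of $G$. It suffices to check this for the generators. For $a_i$ with $i<r$ use $a_{i+1}$. For $a_r$ use $a_1^2=(a_r,a_r)$ if $s=0$, and $\tau a_{s+1}\tau$ if $s>0$.

For a normal subgroup $H$ of $G$, let $\operatorname{pr}H$ be the group of first entries of its inactive elements. By the preceding remark, $\operatorname{pr}H$ is normal in $G$. Conjugation by $a_1$ shows that it is also the group of second entries. Define
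$$H_0=G,\qquad H_{j+1}=\operatorname{pr}(H_j').$$
Computing the first entry of a commutator gives
$$(u,v)\in H_j\ \text{ and }\ (b_0,b_1)\tau\in H_j\quad\Longrightarrow\quad u\,b_0v^{-1}b_0^{-1}\in H_{j+1}. \tag{2}$$

The next lemma shows that these groups run through a cycle. The parities and the subgroup $N$ in its proof are standard tools for the groups of Proposition 2.

**Lemma 7.** *Suppose $(s,r)\ne(0,1),(1,2)$. Then each of $H_0,\dots,H_{r-1}$ contains an active element, and $H_r$ does not. Moreover, $\operatorname{pr}H_r=H_0$ if $s=0$, and $\operatorname{pr}H_r=H_1$ if $s>0$.*

*Proof.* Let $\chi_i(h)\in\mathbb F_2$ be the parity of the permutation that $h$ induces on level $i$. Then $\chi_1(h)=1$ exactly when $h$ is active, and $\chi_{i+1}(h)=\chi_i(u)+\chi_i(v)$ if $h$ has entries $u,v$. Induction on $i$ gives
$$\chi_i(a_m)=1\iff p_i=p_m. \tag{3}$$
Thus $(\chi_1,\dots,\chi_r)$ maps $G$ onto $\mathbb F_2^r$. Since $G$ has $r$ generators, the kernel is the subgroup $G^2$ generated by the squares.

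Suppose $H_j$ has an active element $b$. Then $H_j'$ is generated by the commutators of inactive elements and the elements $[h,b]$ with $h\in H_j$ inactive. The first entries of the former have all parities zero. The first entry of $[h,b]$ has parity sequence $(\chi_2(h),\chi_3(h),\dots)$. It follows by induction that, for $j\le r$, the parity sequences of the elements of $H_j$ are exactly
$$(\chi_{j+1}(h),\chi_{j+2}(h),\dots),\qquad h\in G,\quad \chi_1(h)=\dots=\chi_j(h)=0. \tag{4}$$
For $j<r$, the choice $h=a_{j+1}$ supplies the active element needed to continue the induction. For $j=r$, all sequences (4) vanish. Hence $H_r\subseteq G^2$, which proves the first assertion.

Let $N$ be the normal closure in $G$ of the $a_i$ with $i\notin\{s,r\}$, and put $M=[N,G]$. The set $\{u:(u,1)\in G\}$ is a normal subgroup containing these generators. So $N\times1\subseteq G$, and taking commutators with inactive elements gives $M\times1\subseteq G'$. By (2),
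$$j<r\ \text{ and }\ H_j\supseteq G'\quad\Longrightarrow\quad H_{j+1}\supseteq M. \tag{5}$$
In particular, if $M=G'$, then $H_0,\dots,H_r$ all contain $G'$.

*The periodic case.* Let $s=0$ and $r\ge2$. The group $G/M$ is generated by central elements and $a_r$. It is therefore abelian, and $M=G'$. So $H_{r-1}$ and $H_r$ contain
$$[a_{i+1},a_1]=(a_i,a_i^{-1}),\qquad 1\le i<r.$$
Applying (2) to $(a_1,a_1^{-1})\in H_{r-1}$ gives an element of $H_r$ congruent to $a_1^2$ modulo $G'$. Hence $H_r$ also contains $a_1^2=(a_r,a_r)$, and $\operatorname{pr}H_r=G$.

*The strictly preperiodic case.* Let $s\ge1$ and $r\ge3$. Induction on the level shows that all generators are involutions. Hence $H_r\subseteq G^2=G'$. Since $H_1=\operatorname{pr}G'$, it remains to prove that $\operatorname{pr}H_r\supseteq\operatorname{pr}G'$.

Put $w=a_sa_r$. The group $G/M$ is generated by central elements and $a_s,a_r$. So $G'$ is the normal closure of $M$ and $w^2$.

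Suppose first that $s\ge2$ and $r\ge4$. There are two possibilities.

- If $r>s+1$, then $a_1\in N$, and $a_s=(a_{s-1},1)$ commutes with $a_1a_ra_1=(1,a_{r-1})$.
- If $r=s+1$, then $s\ge3$ and $a_2\in N$, and $a_2a_sa_2=((1,a_{s-2}),1)$ commutes with $a_r=((a_{s-1},1),a_r)$.

In both cases $a_s$ and $a_r$ commute modulo $M$. Thus $M=G'$ and $H_r=G'$.

There remain the cases $s=1$ and $(s,r)=(2,3)$. For these we strengthen (5) to
$$j<r,\quad H_j\supseteq G',\quad p_{j+1}\ne p_{j+s+1}\quad\Longrightarrow\quad H_{j+1}\supseteq G'. \tag{6}$$
By (3) and (4) with $h=a_{j+1}$, the group $H_j$ has an active element $b=(b_0,b_1)\tau$ with $\chi_{s+1}(b)=0$. Any word for $b$ contains $a_{s+1}$ an even number of times. Each occurrence contributes to $b_0$ one letter $a_s$ or $a_r$, and conjugation by either letter inverts $w$. All other letters of $b_0$ lie in $N$. Hence $b_0$ commutes with $w$ modulo $M$. Applying (2) to $[a_{s+1},a_1]=(w,w^{-1})$ and using (5), we obtain $w^2\in H_{j+1}$. This proves (6).

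If $s=1$, the orbit ends in a cycle of length $r-1\ge2$. So (6) applies for every $j<r$, and $H_r=G'$.

If $(s,r)=(2,3)$, then (6) applies for $j=0,1$, and (5) gives $H_3\supseteq M$. Since $M$ contains $[a_2,a_1]=(a_1,a_1)$, the normal subgroup $\operatorname{pr}M$ contains $a_1$. It therefore contains both entries of $w^2=((a_1a_2)^2,1)$. Hence $\operatorname{pr}H_3\supseteq\operatorname{pr}M=\operatorname{pr}G'$. □

**Theorem 8.** *Let $c\in\mathbb C\setminus\{0,-2\}$ and $l\ge1$. The Galois group of $P^l(y)-z$ over $\mathbb C(z)$ has derived length*
$$d(l)=\begin{cases} l & \text{if the critical orbit is infinite,}\\ l-\lfloor l/(r+1)\rfloor & \text{if it is periodic,}\\ l-\lfloor (l-1)/r\rfloor & \text{if it is strictly preperiodic.}\end{cases}$$

*Proof.* In the first case the group is a Sylow 2-subgroup of the symmetric group on $2^l$ letters, whose derived length is well known to be $l$.

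Otherwise, for $H$ normal in $G$, let $\delta(H,n)$ be the derived length of the group that $H$ induces on level $n$. Let $n\ge1$. If $H$ has no active element, it is a subdirect product of two copies of $\operatorname{pr}H$, so $\delta(H,n)=\delta(\operatorname{pr}H,n-1)$. If $H$ has an active element, then $\delta(H,n)=1+\delta(H',n)$, and $H'$ has none. Lemma 7 therefore gives
$$\delta(H_j,n)=1+\delta(H_{j+1},n-1)\quad(j<r),\qquad \delta(H_r,n)=\begin{cases}\delta(H_0,n-1)& s=0,\\ \delta(H_1,n-1)& s>0.\end{cases}$$
Since $\delta(H,0)=0$, each of the $l$ levels contributes 1 to $\delta(G,l)$, with the following exceptions. If $s=0$, the levels $r+1,\,2(r+1),\dots$ contribute nothing. If $s>0$, the levels $r+1,\,2r+1,\dots$ contribute nothing. □

## 5 Computing Time in the Real Domain

Most of these savings are unavailable to real networks. The obstruction is the following form of the denesting criterion of Borodin et al. (1985), which we prove for our setting.

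**Lemma 9.** *Let $K$ be a field with $\mathbb R(x)\subseteq K\subseteq\mathcal A_{\mathbb R}$, and let $y\in\mathcal A_{\mathbb R}\setminus K$ satisfy $y^2\in K$. Let $\beta\in K(y)$ be positive, with conjugate $\beta'$, and suppose that $\sqrt\beta\in K^+$. If $\beta'>0$, then $\sqrt{\beta\beta'}\in K$. If $\beta'<0$, then $y\sqrt{-\beta\beta'}\in K$.*

*Proof.* Let $\Gamma$ be the Galois group of $\mathcal A_{\mathbb C}$ over $K(\sqrt{-1})$, and let $\kappa$ denote complex conjugation. For $h\in\Gamma$ and $u\in\operatorname{rad}K$ we have $hu=\omega u$, with $\omega$ a root of unity. Since $u$ is real, $h\kappa h\,u=\bar\omega\omega u=u$. Thus $h\kappa h$ fixes $K^+$.

Put $b=\sqrt\beta$ and $b'=\sqrt{|\beta'|}$, and let $h\in\Gamma$ satisfy $hy=-y$. Then $hb=\eta b'$ and $hb'=\eta'b$, where $\eta^2=\eta'^2=\operatorname{sign}\beta'$. From $b=h\kappa h\,b=\bar\eta\eta'b$ we get $\eta'=\eta$. So $h(bb')=(\operatorname{sign}\beta')\,bb'$.

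These elements $h$ form the nontrivial coset of a subgroup of index 2, so they generate $\Gamma$. Hence $\Gamma$ fixes $bb'$ in the first case and $ybb'$ in the second. A real element fixed by $\Gamma$ lies in $K$. □

For the next two lemmas, let $\lambda<4$ and let the critical orbit be finite. The finitely many points $\phi^i(1/2)$ are positive, and $g_n(0)=0$. On a small interval $(0,\varepsilon)$ we thus have $z_n>p_i$ for all $i$ and all $n\le l$. Since
$$z_n^2-p_i^2=z_{n-1}-p_{i+1}, \tag{7}$$
we also have $z_n>|p_i|$ for $1\le n\le l$. Put
$$W_n(i,j)=\sqrt{(z_n-p_i)(z_n-p_j)}.$$

**Lemma 10.** *If the critical orbit is finite and contains no fixed point, then $T_{\mathbb R}(\lambda,l)\ge2l+1$.*

*Proof.* Let $K_n=F_{2n+2}$ at any $x_0\in(0,\varepsilon)$. By Lemma 5, it suffices to show that $z_{m+1}\notin K_m$ for all $m<l$. This holds for $m=0$, since $z_1$ branches at $x=\lambda/4$, whereas elements of $F_2$ branch only at $0$ and $\infty$.

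Suppose that $m\ge1$ is least with $z_{m+1}=\sqrt{z_m-p_1}\in K_m$. Apply Lemma 9 with $K=K_{m-1}$, $y=z_m$, and $\beta=z_m-p_1$. The conjugate $-z_m-p_1$ is negative, so (7) yields
$$z_m\sqrt{z_{m-1}-p_2}=W_{m-1}(1,2)\in K_{m-1}.$$

Now suppose that $W_n(i,j)\in K_n$ with $1\le n<m$. Apply Lemma 9 with $K=K_{n-1}$, $y=z_n$, and $\beta=W_n(i,j)^2$. This time the conjugate $(z_n+p_i)(z_n+p_j)$ is positive, and (7) yields $W_{n-1}(i+1,j+1)\in K_{n-1}$.

By descent, $W_0(m,m+1)\in F_2$. But $p_m\ne p_{m+1}$, so this function branches at $x=\phi^m(1/2)\ne0$. This is a contradiction. □

When the orbit does contain a fixed point, the descent can be reversed to give a faster network.

**Lemma 11.** *If the critical orbit ends in a fixed point and $r\ge3$, then $T_{\mathbb R}(\lambda,l)\le2l+1-2\lfloor(l-1)/r\rfloor$.*

*Proof.* We use the classical identity
$$\sqrt{A+B}=\sqrt{\frac{A+C}2}\pm\sqrt{\frac{A-C}2},\qquad C=\sqrt{A^2-B^2}, \tag{8}$$
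which holds for $A\ge|B|$, the sign being that of $B$. A *round* is a layer of linear units followed by a layer of product units. A function is *available* after a round if it is an affine combination of that round's outputs.

Suppose that $z_n$ and $\sqrt{z_{n-1}-p_r}$ are available. For $n=1$ this takes one round. We show that $r-1$ further rounds achieve the same for $n+r$.

We have $p_{r-1}=-p_r$, and $p_i=p_r$ for $i\ge r$. By (7), each $W_n(i,j)$ with $i,j\ge r-1$ equals $z_n-p_i$ or $\sqrt{z_{n-1}-p_r}$, and is thus available. Apply (8) to $W_{m+1}(i,j)$ with
$$A=z_m-c+p_ip_j,\qquad B=-(p_i+p_j)z_{m+1},\qquad C=W_m(i+1,j+1).$$
This shows that one round leads from $z_m$ and $W_m(i+1,j+1)$ to $z_{m+1}$ and $W_{m+1}(i,j)$. After $r-2$ rounds, therefore, $z_m$ and all $W_m(i,j)$ are available for $m=n+r-2$.

Next apply (8) with $A=z_{m+1}$, $B=-p_i$, and $C=W_m(1,i+1)/z_{m+1}$. We obtain
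$$\sqrt{z_{m+1}-p_i}=(z_m-c)^{-1/4}\left(\sqrt{\frac{z_m-c+W_m(1,i+1)}2}\pm\sqrt{\frac{z_m-c-W_m(1,i+1)}2}\right).$$
Each of the two summands is one product unit applied to available functions, so a single round suffices. The cases $i=1$ and $i=r$ give $z_{n+r}$ and $\sqrt{z_{n+r-1}-p_r}$, as required.

We repeat this block $\lfloor(l-1)/r\rfloor$ times and use (1) for the remaining iterations. Then $z_l$ is available after $l-\lfloor(l-1)/r\rfloor$ rounds, and one more linear unit outputs $g_l$. □

The map studied by Schmitt (2002) also has a fixed point in its critical orbit. That fixed point is $x=0$, however, and the sign in the first step of the descent changes.

**Lemma 12.** *For $l\ge2$ we have $T_{\mathbb R}(4,l)=2l$ and $T_{\mathbb C}(4,l)\le5$. The upper bounds hold on all of $[0,1]$, and the lower bound holds on every open subinterval.*

*Proof.* Here $c=-2$, and $|z_n|<2$ for $0<x<1$. Let $K_n=F_{2n+1}$, over $\mathbb R$, at any $x_0\in(0,1)$. Clearly $z_1\notin K_0$.

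Suppose that $m\ge1$ is least with $z_{m+1}=\sqrt{2+z_m}\in K_m$. For $1\le n\le m$, the elements $2\pm z_n$ are positive and conjugate over $K_{n-1}$, and their product is $2-z_{n-1}$. Lemma 9 gives successively $\sqrt{2-z_n}\in K_n$ for $n=m-1,\dots,0$. But $\sqrt{2-z_0}=2\sqrt x$ is not a rational function. Hence $z_l\notin F_{2l-1}$, and Lemma 5 gives the lower bound.

For the upper bounds write $x=\sin^2\theta$ with $0\le\theta\le\pi/2$. Then $g_l=\sin^2(\theta/2^l)$, and
$$z_2=2\cos(\theta/2)=\sqrt{1+\sqrt x}+\sqrt{1-\sqrt x}.$$
A real network computes the two summands in three steps. Then $l-2$ rounds and one linear unit produce $g_l$ at step $2l$.

A complex network computes $u=\sqrt{1-x}+\sqrt{-1}\,\sqrt x$ in three steps. Two more steps give
$$g_l=\bigl(2-u^{2^{1-l}}-u^{-2^{1-l}}\bigr)/4.\qquad\square$$

*Proof of Theorem 4.* In the first four rows, Lemma 6 and Theorem 8 give the complex times. For the real times, note that $T_{\mathbb C}\le T_{\mathbb R}\le2l+1$ by Lemma 3. This settles the first row. In the next three rows we have $\lambda<4$, since the critical orbit escapes to infinity for $\lambda>4$. Lemma 10 settles the second and third rows, and Lemma 11 the fourth.

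For $\lambda=2$, the formula $g_l=(1-(1-2x)^{2^{-l}})/2$ takes three real steps, and Lemma 6 shows that three are necessary. The last row is Lemma 12. □

The theorem puts a sharp limit on what additional nodes can achieve.

**Corollary 13.** *Let $l\ge2$. Regardless of its size, a real network needs time more than $4l/3$ to compute $g_l$ unless $\lambda=2$. The same holds for complex networks unless $\lambda\in\{2,4\}$. In both statements the constant $4/3$ is best possible.*

*Proof.* The bounds follow from the table. At $\lambda=3.6785\ldots$, where $c^3+2c^2+2c+2=0$, we have $(s,r)=(2,3)$, and both times equal $4l/3+O(1)$. □

## 6 Conclusions and Perspectives

We have determined how long recurrent neural networks take to run the logistic map backwards. Forward iteration can be compressed into two steps by adding nodes. For all but countably many parameters, backward iteration cannot be shortened by even one step, whatever sigmoidal units or exponents are used. A complex network saves time for large $l$ exactly when the critical orbit is finite. A real network does so exactly when that orbit contains a fixed point.

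The results concern exact computation, as size-independent bounds must: a continuous function on a compact interval can be approximated in two steps by a polynomial. We have also considered only the inverse branch through 0, and the faster networks of Lemmas 6 and 11 are asserted to work only near that point. The complex lower bounds hold for all branches, since these are conjugate, but the real times depend on the branch. For instance,
$$\sqrt{1-\sqrt{1-\sqrt u}}=\sqrt{\tfrac12\bigl(1+u^{1/4}\bigr)}-\sqrt{\tfrac12\bigl(1-u^{1/4}\bigr)},\qquad 0\le u\le1,$$
saves one round in three on a real inverse branch of $z^2-1$, although Lemma 10 excludes any saving on the branch studied here. It remains open to find the fastest real branch for each parameter. The same questions can be asked for polynomials of higher degree that are invertible by radicals.
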